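# Reading the Prior: A Short Proof that Stochastic Causal Models are Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong associated a monoidal category, its causal theory, to each finite directed acyclic graph. He proved that every strong monoidal functor from this category to the category of measurable spaces and stochastic maps induces a Bayesian network on the graph. We give a shorter proof, for arbitrary measurable spaces and with no further assumption on the functor. We pass a test function down the string diagram of the prior, giving all strings with the same label the same value. Copying, discarding and swapping then do nothing, and each causal mechanism contributes one integral. The diagram is never rewritten, and the only comonoid law used is counitality. The same computation shows that the mechanisms are conditionals of the joint measure, and that the other priors are its marginals.

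## Introduction

A weather report can be photocopied, passed around or thrown away without any effect on the chance of rain. To compute a probability we need only attend to the moments at which something new happens. A string diagram for a Bayesian network, however, records all of this paperwork, and it can be drawn in many ways. One might therefore expect to have to tidy the diagram before evaluating it. In what follows we show that the tidying can be skipped.

### Overview of the literature

Three lines of work are relevant. The first concerns the theorem itself, which is Theorem 4.5 of Fong [3]. His proof has three stages. He classifies the comonoids in the category $\mathbf{Stoch}$ of stochastic maps. He then uses coassociativity and the graphical calculus to rewrite the prior as a composite of standard blocks, one for each vertex. Finally he evaluates the blocks and composes the results. This block form is still in use; see St Clere Smithe [13].

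The second is the theory of Markov categories. Fritz [4, Section 11] derives the uniqueness of comonoids from an axiom called positivity, a theme developed further in [5]. This replaces the first of Fong's stages and leaves the other two. Other treatments adopt definitions under which less needs proving. Jacobs, Kissinger and Zanasi [8, Proposition 3.1] match families of finite probability tables with functors that are assumed to preserve copying, while Fritz and Klingler [6] define compatibility by means of the diagram.

The third is the semantics of probabilistic programs, from which we borrow our method. The idea that a program acts backwards on functions of its variables, with a random assignment acting by integration, goes back to Kozen [11]. Backward reasoning is applied to Bayesian networks by Batz, Kaminski, Katoen and Matheja [1] and by Jacobs [7]. Ehrhard, Faggian and Pagani [2] study proof-nets over finite variables in which each variable is produced by a single box, the same condition that drives our proof. Papamarkou [12] evaluates acyclic diagrams of kernels between standard Borel spaces as iterated integrals, with a variable for every output of every box.

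### Outline

Chapter 1 fixes notation for stochastic maps and Bayesian networks. Chapter 2 recalls causal theories, proves the theorem, and ends with an example. The whole argument is Lemma 2.2 together with the proof of Theorem 2.3.

### New contributions

The theorems are Fong's, and what we offer is their proof. It needs no normal form for the prior and no calculation with blocks, and it uses neither coassociativity nor cocommutativity. Even the ancestral ordering is read off the diagram. From Fong's classification of comonoids we keep one observation, which we prove where it is used: if both marginals of a measure are point measures, then its values on rectangles are forced.

We also check two points left implicit in [3]: that a model interprets swaps correctly even when it is not assumed to be symmetric, and that its mechanisms really are conditionals.

## Chapter 1. Preliminaries on Stochastic Maps and Bayesian Networks

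### 1.1 The category of stochastic maps

The objects of $\mathbf{Stoch}$ are measurable spaces. A morphism $k\colon X\to Y$ assigns to each $x\in X$ a probability measure $k(x,-)$ on $Y$, with $k(-,B)$ measurable for each measurable set $B$. The identity sends $x$ to the point measure $\delta_x$. The monoidal product is given by product spaces and product measures, and its unit is the one-point space, which is terminal.

A *test function* is a bounded measurable real-valued function. A stochastic map $k\colon X\to Y$ turns a test function $\varphi$ on $Y$ into the test function
$$
(k^*\varphi)(x)=\int\varphi(y)\,k(x,dy)
$$
on $X$, and composition satisfies $(l\circ k)^*=k^*l^*$. Beyond this we use only Fubini's theorem and the fact that two probability measures on a product that agree on measurable rectangles are equal. All of this holds for arbitrary measurable spaces [10].

### 1.2 Bayesian networks

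Let $G$ be a finite directed acyclic graph with vertex set $V$, and let $\mathrm{pa}(v)$ be the set of parents of $v$. We fix an arbitrary order on each of these sets, so as to treat them as words in the alphabet $V$. An ordering $v_1,\dots,v_n$ of $V$ is *ancestral* if each vertex comes after its parents.

Suppose we are given a measurable space $X_v$ for each vertex. For a word $w=u_1\cdots u_r$, possibly with repeated letters, and a point $x\in X_V=\prod_{v\in V}X_v$, we write
$$
X_w=X_{u_1}\times\dots\times X_{u_r},\qquad x_w=(x_{u_1},\dots,x_{u_r})\in X_w .
$$
Given stochastic maps $k_v\colon X_{\mathrm{pa}(v)}\to X_v$, let $E_v$ be the operator on test functions on $X_V$ that integrates out the coordinate $x_v$, holding the others fixed:
$$
(E_vF)(x)=\int_{X_v}F(x)\;k_v(x_{\mathrm{pa}(v)},dx_v).
$$
Note that $E_vF=F$ whenever $F$ does not depend on $x_v$.

**Definition 1.1** (Compatibility [3, Definitions 3.2 and 3.7]). Let $\mu$ be a probability measure on $X_V$. We call $k_v$ a *conditional* for $\mu$ if, for all measurable $C\subseteq X_{\mathrm{pa}(v)}$ and $B\subseteq X_v$,
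$$
\int \chi_C(x_{\mathrm{pa}(v)})\,\chi_B(x_v)\,d\mu=\int\chi_C(x_{\mathrm{pa}(v)})\,k_v(x_{\mathrm{pa}(v)},B)\,d\mu. \tag{1}
$$
We say that $G$ and $\mu$ are *compatible*, or form a *Bayesian network*, if there are conditionals $k_v$ and an ancestral ordering $v_1,\dots,v_n$ such that
$$
\int\varphi\,d\mu=E_{v_1}E_{v_2}\cdots E_{v_n}\varphi \tag{2}
$$
whenever $\varphi$ is the characteristic function of a measurable rectangle $\prod_v A_v$.

For such $\varphi$, the right side of (2) is the usual iterated integral $\int_{A_{v_1}}\cdots\int_{A_{v_n}}dk_{v_n}\cdots dk_{v_1}$.

## Chapter 2. Causal Theories and Their Models

### 2.1 The category and its priors

The *causal theory* $\mathcal C_G$ is the strict symmetric monoidal category whose objects are words in $V$, and whose morphisms are freely generated by
$$
\Delta_v\colon v\to vv,\qquad \varepsilon_v\colon v\to\varnothing,\qquad [v|\mathrm{pa}(v)]\colon \mathrm{pa}(v)\to v\qquad(v\in V),
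$$
subject to each $(\Delta_v,\varepsilon_v)$ being a commutative comonoid. These generators are called *comultiplications*, *counits* and *causal mechanisms*. We write $\sigma_{u,v}\colon uv\to vu$ for the swap of two letters. Counitality and the naturality of the swap give
$$
\begin{aligned}
(\mathrm{id}_v\otimes\varepsilon_v)\circ\Delta_v&=\mathrm{id}_v, &\qquad (\varepsilon_v\otimes\mathrm{id}_v)\circ\Delta_v&=\mathrm{id}_v,\\
(\mathrm{id}_v\otimes\varepsilon_u)\circ\sigma_{u,v}&=\varepsilon_u\otimes\mathrm{id}_v, & (\varepsilon_v\otimes\mathrm{id}_u)\circ\sigma_{u,v}&=\mathrm{id}_u\otimes\varepsilon_v .
\end{aligned}\tag{3}
$$

The *prior* $[V]\colon\varnothing\to V$ is given by the following string diagram, read up the page. Take one copy of each mechanism $[v|\mathrm{pa}(v)]$, and use comultiplications to split its output into one string for each child of $v$ and one further string. Connect the former to the mechanisms of the children, and the latter to the top of the diagram.

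A *layer* is a morphism $\mathrm{id}_a\otimes g\otimes\mathrm{id}_b$, where $g$ is a generator or a swap of two letters. Any string diagram denotes a composite of layers, obtained by reading its nodes and crossings one at a time from the bottom [9]. The theorem uses just one property of the prior: **it is a composite of layers in which each mechanism occurs exactly once.**

A *model* is a strong monoidal functor $P\colon\mathcal C_G\to\mathbf{Stoch}$. We do not assume that it is symmetric or that it preserves copying. Put $X_v=Pv$. As is needed even to regard $P[V]$ as a joint measure, we identify $Pw$ with $X_w$ through the structure isomorphisms of $P$. By their naturality and coherence, $P$ then preserves both $\circ$ and $\otimes$. We write $k_v=P[v|\mathrm{pa}(v)]$, and abbreviate $(Pf)^*$ to $f^*$.

*Remark 2.1.* Fong takes the objects to be multisets and the swaps to be identities, whereas we use words, as in [8]. Forgetting the order of letters gives a strict monoidal functor from our category to his that preserves generators and priors. Each model in his sense is therefore a model in ours, with the same spaces, mechanisms and priors.

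### 2.2 Models in Stoch

Fix a model $P$. We begin by computing the effect of a single layer on a test function, when all strings labelled $v$ are given the same value $x_v$.

**Lemma 2.2.** *Let $\ell\colon w\to w'$ be a layer and let $\varphi$ be a test function on $X_{w'}$. For $x\in X_V$, put $F'(x)=\varphi(x_{w'})$ and $F(x)=(\ell^*\varphi)(x_w)$.*

1. *If $\ell$ contains no mechanism, then $F=F'$.*
2. *If $\ell$ contains the mechanism of $v$, and $v$ does not occur in $w$, then $F=E_vF'$.*

*Proof.* Write $\ell=\mathrm{id}_a\otimes g\otimes \mathrm{id}_b$ with $g\colon s\to t$. As $P\ell(x_w,-)=\delta_{x_a}\otimes Pg(x_s,-)\otimes\delta_{x_b}$, we have
$$
F(x)=\int\varphi(x_a,y,x_b)\;Pg(x_s,dy).
$$
In case 2 the letter $v$ occurs in neither $a$ nor $b$. We may thus rename $y$ as $x_v$, and the integral is $(E_vF')(x)$.

In case 1 it suffices to show that $Pg(x_s,-)=\delta_{x_t}$. This is clear for a counit, since $X_t$ is then a point. Otherwise $g$ is a comultiplication or a swap, and $t=pq$ has two letters. Each $P\varepsilon_v$ is the unique map to the one-point space, so applying $P$ to (3) shows that the marginals of $Pg(x_s,-)$ are $\delta_{x_p}$ and $\delta_{x_q}$. A rectangle $A\times B$ is therefore the intersection of two events with probabilities $\chi_A(x_p)$ and $\chi_B(x_q)$. As these are each $0$ or $1$, the rectangle has probability $\chi_A(x_p)\chi_B(x_q)$. So $Pg(x_s,-)$ agrees with $\delta_{x_t}$ on rectangles, and hence everywhere. ∎

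The theorem follows by applying this to each layer in turn.

**Theorem 2.3** (Fong [3, Theorem 4.5]). *Let $G$ be a finite directed acyclic graph with vertex set $V$, and let $P\colon\mathcal C_G\to\mathbf{Stoch}$ be a strong monoidal functor. Then $G$ and $\mu=P[V]$ are compatible, with the maps $k_v=P[v|\mathrm{pa}(v)]$ as conditionals. Moreover, (2) holds for every test function $\varphi$.*

*Proof.* Write $[V]=\ell_r\circ\dots\circ\ell_1$, with layers $\ell_j\colon w_{j-1}\to w_j$ in which each mechanism occurs once. List the vertices as $v_1,\dots,v_n$ in the order in which their mechanisms occur. The word $w_0$ is empty, and only the mechanism of $v$ can introduce the letter $v$ into a word that lacks it. So the layer containing the mechanism of $v_i$ has only letters from $v_1,\dots,v_{i-1}$ in its domain. In particular $v_i$ does not occur there, and, since its parents do, the ordering is ancestral.

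Given a test function $\varphi$ on $X_V$, put $F_j(x)=(\ell_{j+1}^*\cdots\ell_r^*\varphi)(x_{w_j})$. Then $F_r=\varphi$, while $F_0$ is the constant function $\int\varphi\,d\mu$ on $X_V$, a space that is nonempty because it carries $\mu$. By Lemma 2.2, we have $F_{j-1}=E_vF_j$ if $\ell_j$ contains the mechanism of $v$, and $F_{j-1}=F_j$ if it contains no mechanism. Hence $F_0=E_{v_1}\cdots E_{v_n}\varphi$, which is (2).

Finally, let $v=v_i$, and let $\varphi$ and $\psi$ be the left and right integrands of (1). Neither depends on $x_{v_j}$ for $j>i$, so these $E_{v_j}$ fix both, and $E_v\varphi=\psi=E_v\psi$. By (2) they have the same integral, so $k_v$ is a conditional. ∎

*Remark 2.4.* Equation (2) in fact holds for every ancestral ordering. The strings of $[V]$ run only from parents to children or to the top, so the diagram can be drawn with its mechanisms in any such order.

The same computation describes the remaining priors. For $w\subseteq V$, let $U$ consist of the vertices of $w$ and their ancestors. The prior $[w]\colon\varnothing\to w$ is built like $[V]$, using one mechanism for each vertex of $U$, but with strings running to the top only from the vertices of $w$.

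**Theorem 2.5** (Fong [3, Theorem 4.6]). *For $G$ and $P$ as in Theorem 2.3 and any $w\subseteq V$, the measure $P[w]$ is the marginal of $P[V]$ on $X_w$.*

*Proof.* Let $\varphi$ be a test function on $X_w$, and put $F(x)=\varphi(x_w)$. No mechanism occurs twice in $[w]$, so the first two paragraphs of the previous proof apply to it. They give an ancestral ordering $v_1,\dots,v_m$ of $U$ with $\int\varphi\,dP[w]=E_{v_1}\cdots E_{v_m}F$. As $U$ contains the parents of its members, this extends to an ancestral ordering $v_1,\dots,v_n$ of $V$. The operators $E_{v_j}$ with $j>m$ fix $F$, so Remark 2.4 gives
$$
\int\varphi\,dP[w]=E_{v_1}\cdots E_{v_n}F=\int F\,dP[V].
$$
∎

### 2.3 Example: treatment and recovery

Consider the graph with arrows $T\to B$, $T\to R$ and $B\to R$, which appears in Fong's discussion of Simpson's paradox. The table lists the cross-sections of one drawing of its prior from top to bottom, together with the functions $F_j$ from the proof of Theorem 2.3.

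| Word $w_j$ | Produced from the word below by | $F_j$ |
|---|---|---|
| $TBR$ | $\sigma_{R,B}$ | $\varphi$ |
| $TRB$ | the mechanism of $R$ | $\varphi$ |
| $TTBB$ | $\Delta_B$ | $E_R\varphi$ |
| $TTB$ | the mechanism of $B$ | $E_R\varphi$ |
| $TTT$ | $\Delta_T$ | $E_BE_R\varphi$ |
| $TT$ | $\Delta_T$ | $E_BE_R\varphi$ |
| $T$ | the mechanism of $T$ | $E_BE_R\varphi$ |
| $\varnothing$ | | $E_TE_BE_R\varphi$ |

Both copies of $T$ are made in advance here, so this drawing is not in block form. The right-hand column takes no notice of when the copies are made, or of how they are bracketed.

## Further Directions

The hypothesis that no mechanism is repeated cannot simply be dropped. For a vertex $v$ with no parents, $[v]\otimes[v]$ describes two independent samples, whereas $\Delta_v\circ[v]$ describes one sample reported twice. To read a general morphism of $\mathcal C_G$ in our way, one would need a separate coordinate for each occurrence of a mechanism.

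It would also be interesting to know what survives for models in the category of sets and relations. There the monoidal unit is not terminal and an object may carry many comonoid structures, so the proof of the first part of Lemma 2.2 does not apply.
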